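# How Much Can a Local Eavesdropper Learn About Control Preferences Under Inherent Communication Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper quantifies what an eavesdropper learns about the private weighting ratios of a distributed Linear Quadratic Regulator (LQR) by watching a fixed number of agents for $T$ steps. The agents are scalar single integrators on a connected undirected graph, and no artificial noise is used. Leakage is measured by mutual information, maximised over the network size, the graph, bounded link-noise coefficients and the prior. For a constant penalty factor and a start in formation, three laws are proved. If path loss is compensated but log-normal shadowing, independent across links and time, is not, the leakage is $\exp(\Theta(\sqrt{\ln T\ln\ln T}))$ nats. If both are compensated, it is of order $\ln^3T$, and equals $(1+o(1))\ln^3T/(12\pi^2)$ for trees with one observed agent. If free-space path loss is not compensated, it is at least a positive power of $T$ on suitable graphs containing triangles. With compensated path loss, the sub-polynomial upper bound also holds for a decaying penalty that gives exact convergence. These guarantees are information-theoretic and do not imply worst-case differential privacy.

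## I. Introduction

Agents that hold a formation by exchanging states also disclose how they respond to one another. In an LQR design this response is set by the ratio of the tracking weight to the input weight, which can indicate that an agent is short of energy or otherwise vulnerable.

The usual protection is to inject noise calibrated to a differential privacy (DP) budget [3]–[5]. Since wireless links are noisy anyway, the channel itself has been proposed as the privacy mechanism, both in federated learning [6] and in cooperative control [2]. Ma, Spurgeon, Li and Chen [1] introduced a model with transmitter noise, receiver noise, path loss and log-normal shadowing, and asked to what extent it protects the ratios. Their analysis places the eavesdropper at the transmitter of the protected agent. The resulting budget bound grows with the number of edges, and stays bounded in time only for penalties that decay too quickly for exact convergence.

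In a large formation, an eavesdropper may have access to only a few transmitters. This alone does not protect the other agents: without noise, $2N-2$ samples from one end of a platoon can identify all $N$ ratios (Remark 1). Noise has two opposing effects. It masks the motion, but it also keeps every agent moving, and so supplies the excitation needed for identification. This raises the following question: *how much can be learnt about an entire formation from a few of its members, and how does the answer depend on the channel?*

Mutual information is an established privacy measure in control [7], and local views of gossip algorithms have been analysed for private values that enter the dynamics additively [8]. The ratios, in contrast, determine the system matrix. Work on identification gives exponential lower bounds for under-excited systems [9] and recovery guarantees for parts of partially observed symmetric systems [10]. The closest results concern prediction. Systems with real spectra can be approximated by a few fixed filters [11], which leads to polylogarithmic [12] and cubic-logarithmic [13] bounds on prediction regret or loss. Polylogarithmic leakage is therefore to be expected for Gaussian links. Those results give no leakage constant, and they do not control the information in higher-order statistics, which turns out to dominate under shadowing.

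The contributions are listed below. They concern scalar agents, undirected graphs, a fixed number of observed agents and the worst case over networks of every size. Unless stated otherwise, the penalty is constant and the agents start in formation.

1. **The leakage law for log-normal shadowing.** With compensated path loss and independent shadowing, the leakage is $\exp(\Theta(\sqrt{\ln T\ln\ln T}))$. The upper bound extends to staircase penalties that give exact convergence.
2. **The exact constant for Gaussian links.** On trees with one observed agent, the leakage is asymptotic to $\ln^3T/(12\pi^2)$. The constant does not depend on the noise levels, the LQR horizon or the admissible ratios.
3. **Polynomial leakage under path loss.** With uncompensated free-space path loss, some networks containing triangles leak $T^{\Omega(1)}$ nats.

Shadowing and path loss therefore increase the worst-case leakage, although each adds randomness to the channel. The proofs draw on covering bounds for mutual information [14], the entropy of analytic functions [15], moment-matching covers [16], and the use of high-order cumulants to separate many sources with few sensors [17].

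Section II formulates the problem, Section III proves the results, and Section IV concludes. Three supporting lemmas are proved in the Appendix.

*Notations:* Throughout, $T$ is sufficiently large, $\Lambda=\ln T$ and $\Upsilon=\sqrt{\Lambda\ln\Lambda}$. The letter $C$ denotes positive constants that may change between occurrences. These constants, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend on the fixed model parameters but never on $T$, $N$ or the graph. For matrices, $\lesssim$ and $\asymp$ refer to the semidefinite order. The Euclidean or operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Total variation distance and relative entropy are written TV and KL.

## II. Problem Formulation and Preliminaries

### A. Multi-agent Systems

There are $N\ge2$ agents on a connected undirected graph with neighbour sets $\mathcal N_i$, degrees $d_i$, degree matrix $D_g$, adjacency matrix $\mathcal A$ and Laplacian $\mathcal L=D_g-\mathcal A$. Agent $i$ has position $p_i+x_i(t)\in\mathbb R$, where the public constants $p_i$ describe the target formation, and

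$$x_i(t+1)=x_i(t)+u_i(t).$$

### B. Communication Noise Model

After equalisation, agent $i$ receives $\hat x_{ij}=x_j+\eta_{ij}$ from neighbour $j$, where

$$\eta_{ij}(t)=\sqrt{s_{ij}}\,g_{ij}(t)+\sqrt{z_{ij}}\,r_{ij}(t)^{\alpha/2}e^{\sigma\chi_{ij}(t)}g'_{ij}(t).\tag{1}$$

Here $r_{ij}(t)$ is the distance between the agents, with $r^0=1$. All variables $g,g',\chi$ are independent and standard normal. The coefficients satisfy $s_{ij}\in[\underline s,\bar s]$ and $z_{ij}\in[0,\bar z]$, where $\underline s,\bar z>0$.

This is the model of [1], except that the coefficients may depend on the link and $z_{ij}$ may vanish. The lower bounds use this freedom. Transmit power control [18] can cancel the distance factor or the whole channel gain, so $\alpha$ and $\sigma$ describe the uncompensated effects. Three channels are studied:

- **(S)** shadowing with compensated path loss: $\alpha=0$, $\sigma>0$;
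- **(G)** Gaussian links: $\alpha=\sigma=0$;
- **(F)** uncompensated free space: $\alpha=2$, $\sigma=0$.

### C. Finite-Horizon LQR-Based Cooperative Control

The controller is that of [1]. With horizon $H\ge1$ and public penalty $c(t)>0$, agent $i$ minimises

$$\sum_{l=0}^{H-1}\Big[R_iu_i(t+l)^2+c(t)Q_i\sum_{j\in\mathcal N_i}\big(x_i(t+l+1)-\hat x_{ij}(t)\big)^2\Big]$$

and applies the first input. The database is $\theta=(\theta_i)$, where $\theta_i=R_i^{-1}Q_i$ lies in a fixed finite set $\mathcal R\subset(0,\infty)$ with at least two elements.

**Lemma 1.** *The input is $u_i=k_i\sum_{j\in\mathcal N_i}(\hat x_{ij}-x_i)$, where*

$$k_i=(d_i+b_i)^{-1},\qquad (1+c\theta_i)^{-1}\le b_i\le(c\theta_i)^{-1}.$$

*The gain $k_i$ is strictly increasing in $c\theta_i$, and $k_i/c$ is nonincreasing in $c$. With $K=\mathrm{diag}(k_i)$, the matrix $S=I-K^{1/2}\mathcal LK^{1/2}$ has its spectrum in $[-1,1]$. On a tree with all $b_i\asymp1$, the spectrum lies in $[-1+1/C,1]$.*

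While the penalty is constant, $\tilde x=K^{-1/2}x$ satisfies

$$\tilde x(t+1)=S\tilde x(t)+w(t),\qquad w=A^{1/2}\bar\eta,\tag{2}$$

where $A=D_gK$ and $\bar\eta_i=d_i^{-1/2}\sum_{j\in\mathcal N_i}\eta_{ij}$.

### D. On Information Leakage

The eavesdropper knows the model but not $\theta$ or the noise realisations. It listens to a set $\mathcal O$ of at most $m$ agents, where $m$ is fixed. It receives each of the $d_o$ transmissions of $o\in\mathcal O$ through its own independent Gaussian noise of variance $s_e\ge0$. A sufficient statistic is

$$y_o(t)=\sqrt{d_o}\,x_o(t)+\nu_o(t),\qquad \nu_o(t)\sim\mathcal N(0,s_e).$$

Let $Y=(y(1),\dots,y(T))$, with law $P_\theta$. Lower bounds are proved for every fixed $s_e$. By data processing, upper bounds need only be proved for $s_e=0$. In that case $y=Z\tilde x$, where $Z$ consists of the rows of $A^{1/2}$ indexed by $\mathcal O$.

**Definition 1.** For a fixed constant penalty and $x(0)=0$, the *leakage* $\mathcal I_m(T)$ is the supremum of $I(\theta;Y)$ over $N$, the graph, the targets, the link coefficients, $\mathcal O$ and the prior of $\theta$. The supremum over trees is $\mathcal I^{\rm tree}_m(T)$.

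A *label* is a function of $\theta$. It *costs* $B$ if it takes at most $e^B$ values. Rounding a number of modulus at most $T^C$ to a multiple of $T^{-C}$ costs $O(\Lambda)$.

**Lemma 2** (cf. [14]). *Let a label cost $B$.*

1. *If $\mathrm{KL}(P_\theta\|P_{\theta'})\le B'$ whenever the labels agree, then $I(\theta;Y)\le B+B'$.*
2. *Suppose that each $P_\theta$ has density at most $T^{CT}$ and satisfies $\mathbb E\|Y\|^2\le T^C$. If $\mathrm{TV}(P_\theta,P_{\theta'})\le T^{-2}$ whenever the labels agree, then $I(\theta;Y)\le B+O(1)$.*

*Proof:* By the chain rule, $I(\theta;Y)\le B+\max_\theta\mathrm{KL}(P_\theta\|Q)$ for any law $Q$ depending only on the label. This gives the first claim.

For the second, take $Q=\frac12P_{\theta'}+\frac12\mathcal N(0,T^CI)$, where $\theta'$ represents the label. Where $dP_\theta\le2\,dP_{\theta'}$, one has $\ln(dP_\theta/dQ)\le\ln4$. The remaining set has $P_\theta$-probability at most $2T^{-2}$, and on it $\ln(dP_\theta/dQ)\le O(T\Lambda)+T^{-C}\|Y\|^2$. Hence $\mathrm{KL}=O(1)$. ∎

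Two consequences of Pinsker's inequality will also be used. Let $U,U'$ be Gaussian vectors in $\mathbb R^p$ on one probability space, with covariances $\Gamma\succeq\varsigma^2I$ and $\Gamma'$. Then

$$\mathrm{TV}\lesssim\frac{\sqrt p}{\varsigma}\big(\mathbb E\|U-U'\|^2\big)^{1/2},\qquad\text{and, for equal means,}\qquad\mathrm{TV}\lesssim\frac{\|\Gamma-\Gamma'\|_F}{\varsigma^2}.\tag{3}$$

### E. Problem Statement

**Problem 1.** Determine how $\mathcal I_m(T)$ grows on the channels (S), (G) and (F).

**Remark 1.** Consider a noise-free path with constant penalty, $x_1(0)=1$ and all other states zero, observed exactly at agent 1. The value $x_1(1)=1-k_1$ gives $k_1$. Once $k_1,\dots,k_{i-1}$ are known, the dynamics give $x_i(t)$ for $t\le T-i+1$, and $x_i(i-1)=k_2\cdots k_i$ gives $k_i$. Thus $T=2N-2$ reveals every ratio.

## III. Main Results

### A. Structure of the Closed Loop

The upper bounds use the following form of an approximation principle from [11], [12].

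**Lemma 3.** *For each fixed $a>0$ there are $D=O(\Lambda^2)$ orthonormal sequences $\psi_j(t)$, $0\le t\le T$, whose span is within Euclidean distance $T^{-a}$ of $(\lambda^t)_{t=0}^T$ for every $\lambda\in[-1,1]$.*

With $\pi_j(\lambda)=\sum_t\psi_j(t)\lambda^t$, it follows that

$$\Big\|S^t-\sum_j\psi_j(t)\pi_j(S)\Big\|\le T^{-a},\qquad\|\pi_j(S)\|\le\sqrt{T+1}.\tag{4}$$

The lower bounds use *twin networks*. Fix $\theta^0<\theta^1$ in $\mathcal R$, and let $b^0>b^1$ be the corresponding values of $b_i$ at degree one.

The only observed agent is a root $o$, to which $M$ branches are attached. A branch consists of a gateway $\star$ adjacent to $o$ and $q\ge0$ clusters. Cluster $j$ is a hub adjacent to $\star$, together with $n_j$ leaves adjacent to the hub. Each leaf has ratio $\theta^0$ or $\theta^1$, and all other agents have ratio $\theta^0$. The assignment of ratios to a branch is its *type*. If $l_j$ leaves of cluster $j$ have ratio $\theta^1$, the mass of that cluster is

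$$\mathsf m_j=\sum_{v\in\text{cluster }j}k_v^{-1}=(2+b^0)n_j-(b^0-b^1)l_j+O(1).\tag{5}$$

Branches with clusters come in pairs of twins with the same graph. Each pair has two public types, one carried by each twin. One twin is *marked*. All links have $s_{ij}=\underline s$, and $z_{ij}=0$ except on specified links into the agents of marked twins. The secret is which type each marked twin carries.

With the root held at zero, let $\zeta_b(t)$ be the state of the gateway of branch $b$. Let $h_b(\tau)$ be its response at time $\tau+1$ to a unit noise sample received by the gateway at time $0$. Then $h_b\ge0$, because $I-K\mathcal L$ is entrywise nonnegative. Also $\sum_\tau h_b(\tau)=1$, because a constant unit input at the gateway shifts the whole branch by one.

By superposition, the equation of the root is

$$\frac{x_o(t+1)-x_o(t)}{k_o}+Mx_o(t)-\sum_b\sum_{r<t}h_b(t-1-r)x_o(r)=\sum_b\big(\zeta_b(t)+\eta_{o\star_b}(t)\big).$$

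Exchanging types within a pair leaves $\sum_bh_b$ unchanged. The filter on the left is therefore public, and its $\ell_1$ norm is $O(M)$. Applying it to $y_o/M$, the eavesdropper obtains

$$F(t)=M^{-1/2}\sum_b\zeta_b(t)+F^0(t),\qquad0\le t<T.\tag{6}$$

Here $F^0$ is filtered Gaussian white noise, independent of $\theta$ and the $\zeta_b$, whose covariance matrix has norm $O(1)$.

**Lemma 4.** *Consider a branch with $q\ge1$ and gains $(d_v+b_v)^{-1}$, where $b_v\asymp1$. Suppose that $\varrho=\max\{q/n_1,n_1/n_2,\dots,n_{q-1}/n_q\}$ is below a small constant. The principal submatrix $S_B$ of $S$ on the branch has $q$ eigenvalues $\lambda_j$ satisfying*

$$(1-\lambda_j)\,\mathsf m_j=\frac{q+1-j}{q+2-j}+O(\varrho).\tag{7}$$

*All its other eigenvalues have modulus at most a constant $\rho_0<1$. Moreover, $h(\tau)=\int\lambda^\tau d\mu$ for a positive measure $\mu$ on the spectrum, of total mass $k_\star\asymp1/q$, with*

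$$q^{-2}\lesssim n_j\,\mu(\{\lambda_j\})\lesssim1.\tag{8}$$

*If $q=1$, the response of the gateway to a unit sample received by a leaf is $\beta\lambda_1^\tau+O(\rho_0^\tau)$, where $\beta\asymp1/n_1$.*

### B. Leakage under Log-Normal Shadowing

The next lemma shows that a low-dimensional sum of arbitrarily many shadowed noises has a short description.

**Lemma 5.** *On channel (S), fix $a>0$ and let $p\le\Lambda^C$. Consider all vectors $\xi=T^{-a}g+\sum_ev_e\eta_e\in\mathbb R^p$ with $\mathbb E\|\xi\|^2\le T^C$. Here $g$ is an independent standard normal vector, the $v_e$ are deterministic, and $e$ ranges over finitely many links. Their laws admit a label of cost $e^{O(\Upsilon)}$ such that equal labels imply $\mathrm{TV}\le T^{-4}$.*

*Proof:* Given $X_e=e^{2\sigma\chi_e}$, the vector is centred Gaussian with covariance $\Gamma_0+\sum_eX_eG_e$, where

$$\Gamma_0=T^{-2a}I+\sum_es_ev_ev_e^\top,\qquad G_e=z_ev_ev_e^\top.$$

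The matrices $\hat G_e=\Gamma_0^{-1/2}G_e\Gamma_0^{-1/2}$ have total trace at most $p\bar z/\underline s$. Call $e$ *heavy* if $\mathrm{tr}\,\hat G_e>e^{-\Upsilon}$, and *light* otherwise. There are $O(pe^\Upsilon)$ heavy links. The conditional covariance equals $\Gamma_h+\Gamma_0^{1/2}E\Gamma_0^{1/2}$, where

$$\Gamma_1=\Gamma_0+\sum_{\rm light}\mathbb E[X_e]G_e,\qquad\Gamma_h=\Gamma_1+\sum_{\rm heavy}X_eG_e,\qquad E=\sum_{\rm light}(X_e-\mathbb EX_e)\hat G_e.$$

The matrices $\Gamma_h$ and $E$ are independent, and $\Gamma_h\succeq\Gamma_0$.

Put $\ell=\lceil60\Lambda/\Upsilon\rceil=o(\Upsilon)$. Since $\|X_e\|_{L^\ell}=e^{2\sigma^2\ell}$, symmetrisation and the inequalities of Khintchine and Minkowski give

$$\big(\mathbb E\|E\|_F^\ell\big)^{1/\ell}\le2\sqrt\ell\,e^{2\sigma^2\ell}\Big(\sum_{\rm light}\|\hat G_e\|_F^2\Big)^{1/2}\le e^{-\Upsilon/3}.$$

Hence $\|E\|_F>e^{-\Upsilon/4}$ has probability at most $T^{-5}$. Let $E^*$ equal zero on this event and $E$ otherwise.

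For fixed $\Gamma_h$, regard the density of $\mathcal N(0,\Gamma_h+\Gamma_0^{1/2}E\Gamma_0^{1/2})$ as an $L^1$-valued function of $E$. It extends holomorphically to complex symmetric $E$ with entries of modulus at most $1/(4p^2)$. Indeed, after whitening by $\Gamma_h$, the covariance is $I+E'$ with $\|E'\|\le1/(4p)$ and $\|(I+E')^{-1}-I\|\le1/(3p)$. The $L^1$ norm is thus at most $(1-1/(3p))^{-p}\le2$.

Cauchy's estimates now apply to the Taylor polynomial of degree $\ell$ in the entries of $E$. Its coefficients have $L^1$ norm at most $2(4p^2)^\ell=e^{O(\Upsilon)}$. Its error at $E^*$ is at most $2\sum_{j>\ell}(4p^2e^{-\Upsilon/4})^j\le T^{-5}$. It has at most $(p^2+1)^\ell=e^{O(\Upsilon)}$ monomials.

Let the label record the number of heavy links. Let it also record $\Gamma_0^{1/2}$, $\Gamma_1$, the heavy $G_e$, and all moments of $E^*$ up to degree $\ell$, rounded to a sufficiently high power of $1/T$. Its cost is $e^{O(\Upsilon)}$.

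Given two laws with the same label, first replace $E$ by $E^*$ in both. Next, use (3) to replace the recorded matrices of the second law by those of the first. The two laws now differ only through the distribution of $E^*$, and can be compared by the Taylor polynomial. Each step changes the law by $O(T^{-5})$ in TV. ∎

**Theorem 1.** *On channel (S), for every fixed $m$,*

$$\exp\Big(\tfrac1C\sqrt{\ln T\ln\ln T}\Big)\le\mathcal I_1^{\rm tree}(T)\le\mathcal I_m(T)\le\exp\Big(C\sqrt{\ln T\ln\ln T}\Big).$$

*More generally, fix $\kappa\ge1$. Suppose that the penalty is nonincreasing and takes at most $\kappa\ln T$ values on $[0,T)$, all in $[T^{-\kappa},\kappa]$. Suppose also that $x(0)$ is deterministic with $\sum_id_ix_i(0)^2\le T^\kappa$. Then $I(\theta;Y)\le e^{C\Upsilon}$ on channel (S), and $I(\theta;Y)\le C\Lambda^{12}$ on channel (G), for every graph and prior.*

*Proof of the upper bounds:* Split $[0,T)$ into stages $[t_l,t_{l+1})$ with constant penalty $c_l$ and matrices $K_l,S_l,A_l,Z_l$. At a switch, $\tilde x$ is multiplied by $(K_lK_{l+1}^{-1})^{1/2}$. By Lemma 1, this matrix has norm at most $(c_l/c_{l+1})^{1/2}$. These bounds telescope, so all transition matrices have norm at most $T^C$. Also $T^{-C}I\preceq A_l\preceq I$.

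Let $r$ lie in stage $l$ and $t-1\ge r$ in stage $l'$. The coefficient of $\bar\eta(r)$ in $y(t)$ is

$$Z_lS_l^{t-1-r}A_l^{1/2}\quad(l'=l),\qquad Z_{l'}S_{l'}^{t-t_{l'}}\,\Xi_{l'l}\,S_l^{t_{l+1}-1-r}A_l^{1/2}\quad(l'>l),$$

where $\Xi_{l'l}$ is the transition between the two stages. Replace the displayed powers using (4). Each coefficient becomes a public linear combination of the matrices

$$Z_l\pi_j(S_l)A_l^{1/2},\qquad Z_{l'}\pi_{j'}(S_{l'})\,\Xi_{l'l}\,\pi_j(S_l)A_l^{1/2}.$$

For each $l$, stack these into a matrix $B_l$ with $p=O(\Lambda^5)$ rows. In the same way, $\mathbb EY$ is approximated by a public linear function of $O(\Lambda^3)$ numbers. Round these to multiples of $T^{-a}$ and include them in the label.

For $r$ in stage $l$, define $\xi(r)=B_l\bar\eta(r)+T^{-a}g(r)$, with fresh standard normal vectors $g(r)$. The $\xi(r)$ are independent, and identically distributed within each stage. Since $\mathrm{Cov}\,\bar\eta\lesssim I$, there is a public linear function $Y^*$ of the $\xi(r)$ and the rounded numbers such that

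$$\mathbb E\|Y-Y^*\|^2\le T^{C-2a},$$

where $C$ does not depend on $a$.

Given the shadowing, $Y$ and $Y^*$ are Gaussian. The stacked trajectory of $D_g^{1/2}x$ is mapped to its driving noise by a block bidiagonal matrix of norm at most $T^C$, up to the deterministic initial term. That noise has conditional covariance at least $T^{-C}I$, so the same holds for $Y$. By (3), a sufficiently large fixed $a$ gives $\mathrm{TV}(Y,Y^*)\le T^{-3}$.

Add the label of Lemma 5 for each stage. Equal labels then give $\mathrm{TV}(P_\theta,P_{\theta'})\le3T^{-3}$. The covariance and transition bounds supply the other hypotheses of Lemma 2(2), so $I(\theta;Y)\le e^{C\Upsilon}$. On channel (G) it suffices to round the covariance of $\xi(r)$ in each stage, at total cost $O(\Lambda\cdot p^2\cdot\Lambda)=O(\Lambda^{12})$. ∎

*Proof of the lower bound:* Each branch is given $q$ slow modes that together spell a codeword. A cumulant of order $q+1$ tests whether a single shadowed link excites all of them.

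*Step 1: the network.* Let $q$ be the largest odd integer with $q^2\ln q\le\epsilon\Lambda$, where $\epsilon>0$ is a small constant chosen in Step 4. Put $n_j=q^{2j}$ and $Q=\lfloor q^{1/4}\rfloor$. A word $J\in\{1,\dots,Q\}^q$ defines the type with $l_j=\lfloor n_jJ_j/Q\rfloor$. By (5) and (7), its slow eigenvalues satisfy

$$\lambda_j^{2n_j}=w_{j,J_j}+O(1/q),\qquad w_{j,i}=\exp\Big(-\frac{2(q+1-j)/(q+2-j)}{2+b^0-(b^0-b^1)i/Q}\Big).$$

The numbers $w_{j,i}$ lie in $[1/C,1-1/C]$, and $|w_{j,i}-w_{j,i'}|\gtrsim1/Q$ for $i\ne i'$.

A greedy choice gives a set $\mathcal J$ of at least $(\sqrt Q/2)^q$ words with pairwise Hamming distance at least $q/2$. Thus $\ln|\mathcal J|\gtrsim q\ln q\gtrsim\Upsilon$. Fix $J^0\in\mathcal J$. For every other $J\in\mathcal J$, use one pair of twins with types $J$ and $J^0$, assigned by an independent fair bit. In each marked twin, set $z=\bar z$ on the link from the root to the gateway.

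By (6), $F(t)$ is the sum of

$$M^{-1/2}\sum_{b\text{ marked}}\sum_{r<t}h_b(t-1-r)\xi_b(r)$$

and an independent Gaussian process. The $\xi_b(r)$ are independent copies of $\sqrt X\,g$, where $X=\bar ze^{2\sigma\chi}$.

*Step 2: filters that select one mode.* Define

$$\Psi_{j,i}(\lambda)=\lambda^{2n_j}\big[1-(\lambda^{2n_j}-w_{j,i})^2\big]^q=\sum_l\Psi_{j,i}[l]\lambda^l,\qquad F_{j,i}(t)=\sum_l\Psi_{j,i}[l]F(t+l).$$

On $[-1,1]$ one has $0\le\Psi_{j,i}\le\lambda^{2n_j}$, and the coefficients have $\ell_1$ norm at most $4^q$.

Fix $J\ne J^0$ in $\mathcal J$ and put $U_{b,j}(\tau)=n_j\int\lambda^\tau\Psi_{j,J_j}\,d\mu_b$. By Lemma 4, the contributions to $U_{b,j}(\tau)$ are as follows.

- The fast eigenvalues contribute at most $n_j\rho_0^{\tau+2n_j}$ in modulus.
- Each $\lambda_l$ with $l<j$ contributes between $0$ and $C(n_j/n_l)e^{-n_j/(Cn_l)}\le e^{-q}$.
- Each $\lambda_l$ with $l>j$ contributes between $0$ and $e^{-q/C}$, since $\lambda_l^{2n_j}=1-O(q^{-2})$.
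- The eigenvalue $\lambda_j$ contributes $a_{b,j}\lambda_j^\tau$. If the type of $b$ agrees with $J$ at position $j$, then $q^{-2}\lesssim a_{b,j}\lesssim1$. Otherwise $0\le a_{b,j}\le e^{-\sqrt q/C}$.

For $t\ge1$, let $V_b=\sum_{\tau<t}h_b(\tau)\prod_jU_{b,j}(\tau)$. If $b$ has type $J$, the mode $\lambda_j$ dominates the fast part, so every $U_{b,j}(\tau)$ is positive. The term $\tau=0$ then gives $V_b\ge q^{-3q}$.

If $b$ has another type, at least $q/2$ positions disagree. Since $\sum_\tau h_b(\tau)=1$, it follows that $|V_b|\le C^qe^{-q^{3/2}/C}$. There are at most $Q^q$ marked branches, so these terms sum to $o(q^{-3q})$.

*Step 3: the cumulant.* Joint cumulants are multilinear, add over independent sources, and vanish above order two for Gaussian vectors. The variable $F(t)$ involves no sample $\xi_b(r)$ with $r\ge t$. Therefore

$$\mathrm{cum}\big(F(t),F_{1,J_1}(t),\dots,F_{q,J_q}(t)\big)=\frac{\mathsf c_{q+1}(\sqrt Xg)}{M^{(q+1)/2}\prod_jn_j}\sum_{b\text{ marked}}V_b,\tag{9}$$

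where $\mathsf c_r$ denotes the cumulant of order $r$.

Comparison of formal moment series gives $\mathsf c_{2r}(\sqrt Xg)=(2r-1)!!\,\mathsf c_r(X)$. Also $\mathbb EX^r=(\mathbb EX)^r(1+\vartheta)^{r(r-1)/2}$, where $\vartheta=e^{4\sigma^2}-1>0$. The last factor is the sum of $\vartheta^{\#\text{edges}}$ over all graphs on $r$ labelled vertices. The cumulant is the corresponding sum over connected graphs (cf. [19]), so $\mathsf c_r(X)\ge(\mathbb EX)^r\vartheta^{r-1}$.

Consequently there is a public number $\Delta\ge e^{-Cq^2\ln q}$ with the following property. The cumulant (9) is at least $3\Delta$ if the marked twin of pair $J$ carries type $J$, and has modulus at most $\Delta$ otherwise.

*Step 4: estimation.* Put $L=\lfloor\sqrt T\rfloor$ and evaluate the variables in (9) at $t=L,2L,\dots,(L-1)L$. Each has $L^{2q+2}$ norm at most $e^{Cq\ln q}$. The filter lengths and all time constants are at most $e^{Cq\ln q}=T^{o(1)}$.

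Deleting the noise samples older than $t-L/2$ therefore changes every empirical moment by less than any power of $1/T$ in mean. After this deletion, the vectors at different sampling times are independent and identically distributed, and the bounds of Step 3 still hold.

By Chebyshev's inequality, all the at most $2^{q+1}|\mathcal J|$ joint moments required are estimated to within $T^{-1/8}$, except with probability $e^{Cq^2\ln q}T^{-1/4}$. The moment–cumulant formula then estimates every cumulant to within $e^{Cq^2\ln q}T^{-1/8}$. For sufficiently small $\epsilon$, this error is below $\Delta$ and the exceptional probability tends to zero. All $|\mathcal J|-1$ bits are recovered, and Fano's inequality gives $I(\theta;Y)\ge e^{\Upsilon/C}$. ∎

**Remark 2.** The same balance drives both bounds. When $B$ links contribute comparably, statistics of order about $\Lambda/\ln B$ can be estimated, and there are $\Lambda^{\Theta(\Lambda/\ln B)}$ of them. Equating this number with $B$ gives $\ln B\asymp\Upsilon$.

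### C. Leakage under Gaussian Links

**Theorem 2.** *On channel (G),*

$$\mathcal I_1^{\rm tree}(T)=\frac{\ln^3T}{12\pi^2}+O(\ln^{11/4}T).$$

*For every fixed $m$, and with the same error term, $\mathcal I_m^{\rm tree}(T)\le m^2\ln^3T/(12\pi^2)$ and $\mathcal I_m(T)\le m^2\ln^3T/(6\pi^2)$.*

*Proof of the upper bounds:* By monotonicity, $T$ may be taken even. In (2), $W=\mathrm{Cov}\,w(t)\asymp I$ and $ZZ^\top\asymp I$. With $\mathsf J$ the $T\times T$ lower shift matrix,

$$Y=(I\otimes Z)(I-\mathsf J\otimes S)^{-1}w.$$

Since $\|I-\mathsf J\otimes S\|\le2$, the covariance of $Y$ satisfies $\Sigma\gtrsim I$.

For positive definite matrices, define $\mathrm d(\Sigma,\Sigma')^2=\sum_j\ln^2\nu_j$, where the $\nu_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. This is a metric [20, Ch. 6]. Let $\mathrm d_{\mathcal U}$ be the distance between the restrictions of the quadratic forms to a subspace $\mathcal U$ of codimension $r$. Eigenvalue interlacing gives

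$$\mathrm d_{\mathcal U}^2\le\mathrm d^2\le\mathrm d_{\mathcal U}^2+2r\max_j\ln^2\nu_j.\tag{10}$$

*Step 1: a coarse label.* Put $G_\lambda=(I-\lambda\mathsf J)^{-1}$, and let $\Pi_\lambda$ be the spectral projections of $S$. Then

$$\Sigma\asymp\sum_\lambda G_\lambda G_\lambda^\top\otimes Z\Pi_\lambda Z^\top.$$

Round $\lambda$ towards zero to a point $\hat\lambda=\pm(1-2^{-j})$ with $0\le j\le\lceil\log_2T\rceil$. Then $|\lambda-\hat\lambda|\le2^{-j}$ and $\|G_\lambda\|,\|G_{\hat\lambda}\|\le2^{j+1}$. Both $G_{\hat\lambda}^{-1}G_\lambda=I+(\lambda-\hat\lambda)\mathsf JG_\lambda$ and its inverse have norm at most $3$. Thus $G_\lambda G_\lambda^\top\asymp G_{\hat\lambda}G_{\hat\lambda}^\top$.

For each $\hat\lambda$, record the sum of the corresponding matrices $Z\Pi_\lambda Z^\top$ to precision $T^{-3}$. This costs $O(\Lambda^2)$, and equal labels imply $\Sigma\asymp\Sigma'$.

*Step 2: passage to frequencies.* The sequence $\tilde x(t)-S^t(I+S^T)^{-1}\tilde x(T)$ solves (2) and takes opposite values at times $0$ and $T$. Let $Y^\circ$ be its output, with covariance $\Sigma^\circ$. A fixed Fourier transform makes $\Sigma^\circ$ block diagonal, with blocks

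$$f(\omega)=Z(e^{\mathrm i\omega}-S)^{-1}W(e^{-\mathrm i\omega}-S)^{-1}Z^\top,\qquad\omega=(2j+1)\pi/T.$$

Let $\mathcal U$ consist of the vectors whose component sequences, extended by zero at $t=0$, are orthogonal to the $\psi_j$ of Lemma 3 with $a=2$. Its codimension is $O(\Lambda^2)$. Now $I+S^T\succeq I$ and $\mathrm{Cov}\,\tilde x(T)\lesssim TI$. Hence $Y-Y^\circ$ has standard deviation $O(T^{-3/2})$ in each unit direction of $\mathcal U$, and $\mathrm d_{\mathcal U}(\Sigma,\Sigma^\circ)=O(1/T)$.

Suppose that two databases have the same coarse label and $\mathrm d(\Sigma^\circ,\Sigma'^\circ)\le1$. The triangle inequality and (10) give $\mathrm d(\Sigma,\Sigma')^2=O(\Lambda^2)$. Since $\Sigma\asymp\Sigma'$, also $\mathrm{KL}=O(\Lambda^2)$. By Lemma 2(1), it remains to find a label that ensures $\mathrm d(\Sigma^\circ,\Sigma'^\circ)\le1$.

*Step 3: a fine label.* By conjugation it suffices to treat $\omega\in(0,\pi)$. Put $e^v=\tan(\omega/2)$, so that $|v|\le\Lambda$ at the frequencies above. Then $f=(1+e^{2v})\tilde f(v)$, where

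$$\tilde f(v)=ZR_+(v)WR_-(v)Z^\top,\qquad R_\pm(v)=\big[(I-S)\pm\mathrm ie^v(I+S)\big]^{-1}.$$

Cover $[-\Lambda,\Lambda]$ by windows of half-length $h=\Lambda^{3/4}$, centred at $v_0=\pm h,\pm3h,\dots$. For each window, record a rounded matrix $\Gamma\asymp\tilde f(v_0)$ at cost $O(\Lambda)$. Set $\hat f(v)=\Gamma^{-1/2}\tilde f(v_0+v)\Gamma^{-1/2}$.

With $N_0=[(I-S)^2+e^{2v_0}(I+S)^2]^{1/2}$, one has $\Gamma\asymp ZN_0^{-2}Z^\top$. Working with each eigenvalue of $S$ gives

$$\|N_0R_\pm(v_0+v)\|^2\le\frac{e^{2|\mathrm{Re}\,v|}}{1-|\sin\mathrm{Im}\,v|}.$$

Thus $\hat f$ is holomorphic for $|\mathrm{Im}\,v|\le\beta=\pi/2-1/\Lambda$, with $\|\hat f(v)\|\lesssim\Lambda^2e^{2|\mathrm{Re}\,v|}$. On $[-h,h]$ it satisfies $\hat f\gtrsim e^{-2h}I$.

Multiply $\hat f$ by $\phi(v)=\int_{-h}^he^{-(v-s)^2}ds$. This function is at least $1/2$ on $[-h,h]$, and is $O(he^{-(|\mathrm{Re}\,v|-h)_+^2})$ in the strip. Periodise the product with period $P=2h+3\sqrt\Lambda$, which changes it by at most $T^{-8}$ on $[-h,h]$. A contour shift bounds its $j$th Fourier coefficient by $e^{Ch-2\pi\beta|j|/P}$.

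The product is Hermitian on the real axis, so there are $m^2$ real parameters per index $j\in\mathbb Z$. Round them to multiples of $e^{-B}$, where $B=\frac12(\Lambda-|v_0|)+3h$. The cost is at most

$$m^2\sum_{j\in\mathbb Z}\Big(B+Ch-\frac{2\pi\beta|j|}P\Big)_+=m^2\,2h\,\frac{(\Lambda-|v_0|)^2}{4\pi^2}+O(\Lambda^{5/2}).$$

Equal labels give $\|\hat f-\hat f'\|\lesssim P\Lambda e^{-B}$ on the window, which contains $O(Te^{h-|v_0|})$ frequencies. Its contribution to $\mathrm d^2$ is therefore $O(P^2\Lambda^2e^{-h})$.

The windows with $v_0<0$ cost $m^2\Lambda^3/(12\pi^2)+O(\Lambda^{11/4})$ in total, and those with $v_0>0$ cost the same. This proves the bound for general graphs.

On a tree, Lemma 1 shows that $f$ is holomorphic and bounded in a fixed complex neighbourhood of $[\pi/2,\pi]$. Also $f\gtrsim I$ on that interval. Recording $O(\Lambda)$ Taylor coefficients at $O(1)$ points determines $f$ there to within $T^{-2}$, at cost $O(\Lambda^2)$. The windows with $v_0>0$ are then unnecessary. ∎

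*Proof of the lower bound:* Use twin branches with $q=1$, and set $z=\bar z$ on every link into an agent of a marked twin.

*Step 1: placing the poles.* By (5) and (7), the slow eigenvalue satisfies $e^v:=(1+\lambda)/(1-\lambda)=4\mathsf m+O(1)$. For $n$ leaves, the mass sweeps $[(2+b^1)n,(2+b^0)n]$ in bounded steps. A geometric sequence of $O(\Lambda)$ sizes therefore realises every required value of $e^v$ to within $O(1)$.

Put $\ell_i=\pi\sqrt{2i}$, and let $\mathcal K$ be the set of integers $i$ with $4\ln\Lambda\le\ell_i\le\Lambda-4\ln\Lambda$. For $i\in\mathcal K$, choose a size $n_i$ from that sequence and a type with pole $\lambda_i$ such that

$$v_i=\Lambda-\ell_i+O(\Lambda^{-4}),\qquad n_i\asymp Te^{-\ell_i}.$$

For each size used, designate one index as the reference, and write $i'$ for the reference of $i$. Let $\mathcal K_1$ be the set of non-reference indices.

Take $M=T^2$. For $i\in\mathcal K_1$, use $M_i=\lfloor M/(2\Lambda^2n_i)\rfloor$ pairs with types $i$ and $i'$. All remaining branches are bare gateways. Let the $\mathsf n_i$ be independent and uniform on $\{0,\dots,M_i-1\}$. The marked twin has type $i$ in exactly the first $\mathsf n_i$ pairs.

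*Step 2: a linear statistic.* By (8), the covariance matrix of $\zeta_b$ has norm $O(n_i)$ for a branch of size $n_i$. Hence $\|\mathrm{Cov}(F\mid\theta)\|=O(1)$.

Let $\Pi$ be the stationary covariance of (2) on such a branch, with the root held at zero and unit link variances. Let $\varphi$ be the positive unit slow eigenvector, so that $\varphi_\star\asymp n_i^{-1/2}$. With $e_\star$ the coordinate vector of the gateway,

$$\varphi^\top\Pi e_\star=\varphi^\top W(I-\lambda_iS_B)^{-1}e_\star=\frac{\varphi_\star\,\varphi^\top W\varphi}{1-\lambda_i^2}+O(1)\asymp\sqrt{n_i}.$$

The stationary autocovariance $k_\star e_\star^\top S_B^\tau\Pi e_\star$ of the gateway is therefore $\beta_i\lambda_i^\tau+O(n_i\rho_0^\tau)$, with $\beta_i\asymp1$.

Put $T'=\lfloor T/3\rfloor$. For $\Lambda^2\le\tau<T'$, form

$$\frac1{T'}\sum_{t=T'}^{2T'-1}F(t)F(t+\tau),$$

and subtract its mean under $\mathsf n=0$. Extend the resulting sequence $\mathsf r$ by zero for $\tau\ge T'$. Then $\mathsf r=\Phi\mathsf n+\varepsilon$, where column $i$ of $\Phi$ is

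$$\frac{\bar z}M(\mathsf u_i-\mathsf u_{i'}),\qquad\mathsf u_i=(\beta_i\lambda_i^\tau)_{\tau\ge\Lambda^2},\qquad\|\mathsf u_i\|^2\asymp n_i.$$

Fast modes, the zero initial state and the extension by zero cause a bias smaller than any power of $1/T$. A Gaussian quadratic form satisfies $\mathrm{Var}(F^\top GF)\le2\|\mathrm{Cov}\,F\|^2\|G\|_F^2$. It follows that $\mathbb E\langle\mathsf a,\varepsilon\rangle^2\lesssim\|\mathsf a\|^2/T$ for every $\mathsf a\in\ell_2$.

*Step 3: counting the information.* Add to $\mathsf n$ an independent vector $U$ uniform on the unit cube. This leaves the mutual information unchanged, and $\|\Phi U\|\le1/T$. The least-squares estimate of $\mathsf n+U$ thus has error second moment at most $(C/T)(\Phi^\top\Phi)^{-1}$. The Gaussian maximum-entropy bound yields

$$I(\theta;Y)\ge\sum_{i\in\mathcal K_1}\ln M_i+\tfrac12\ln\det(T\Phi^\top\Phi)-O(\Lambda^2).$$

By Cauchy's determinant formula, the Gram determinant of $(\mathsf u_i)_{i\in\mathcal K}$ is

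$$\prod_i\|\mathsf u_i\|^2\prod_{j<i}\tanh^2\frac{|v_i-v_j|}2.$$

Subtracting the reference vectors from the others preserves this determinant. Deleting the references then divides it by at most the product of their squared norms. Since $M_i\sqrt{Tn_i}/M\asymp\Lambda^{-2}e^{\ell_i/2}$ and there are $O(\Lambda)$ references,

$$I(\theta;Y)\ge\sum_{i\in\mathcal K}\Big[\frac{\ell_i}2+\sum_{j<i}\ln\tanh\frac{|v_i-v_j|}2\Big]-O(\Lambda^2\ln\Lambda).$$

For $j<i$ one has $|v_i-v_j|\ge\pi^2(i-j)/(\ell_i+1)$. Also $\int_0^\infty\ln\tanh(v/2)\,dv=-\pi^2/4$, so the inner sum is at least $-(\ell_i+1)/4$. Finally, $\sum_{i\in\mathcal K}\ell_i=\Lambda^3/(3\pi^2)+O(\Lambda^2\ln\Lambda)$. Hence $I(\theta;Y)\ge\Lambda^3/(12\pi^2)-O(\Lambda^2\ln\Lambda)$. ∎

### D. Leakage under Uncompensated Path Loss

Distance-dependent noise produces rare large excursions. The following known facts concern the chain

$$\delta(t+1)=a_0\delta(t)+\sqrt{a_1+a_2\delta(t)^2}\,g(t),\qquad a_1,a_2>0,\quad a_0^2+a_2<1,\tag{11}$$

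with independent standard normal $g(t)$.

**Lemma 6** ([21], [22, Thm. 16.0.1]). *The chain has a stationary law $\varpi$ with $\varpi(|\delta|>x)\asymp x^{-\varkappa}$ as $x\to\infty$, where $\varkappa>2$ solves $\mathbb E|a_0+\sqrt{a_2}\,g|^\varkappa=1$. From $\delta(0)=x$, the law of $\delta(t)$ is within $C(1+x^2)e^{-t/C}$ of $\varpi$ in TV.*

The second assertion follows from the cited theorem with drift function $1+x^2$.

**Theorem 3.** *On channel (F), $\mathcal I_1(T)\ge T^{1/C}$. The bound holds for networks obtained from a tree by adding edges between sibling leaves, in which all link noises have uniformly bounded variance.*

*Proof:* Use twin branches with $q=1$ and $n$ leaves, and take all targets equal. In every branch, join two leaves $l,l'$ of ratio $\theta^0$ by an edge. Their common gain is some $k\in(0,1/2)$. In marked twins, give both directions of this edge a fixed coefficient $z\in(0,\bar z]$ with $(1-3k)^2+2k^2z<1$.

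In a marked twin, $\delta=x_l-x_{l'}$ obeys (11) with $(a_0,a_1,a_2)=(1-3k,\,4k^2\underline s,\,2k^2z)$. In particular, $\mathbb E\delta(t)^2\le C$. The rest of the network is affected only by $x_l+x_{l'}$. This sum evolves as for two ordinary leaves of gain $k$, driven by

$$\xi(t)=\sqrt{4\underline s+2z\delta(t)^2}\,g''(t).$$

The standard normal sequence $g''$ is independent of $\delta$, because the sum and difference of two independent standard normals are independent. Thus (6) and Lemma 4 still apply.

Put $n=\lfloor T^{1/(108\varkappa)}\rfloor$, $A_0=T^{2/(3\varkappa)}$ and $\tau=\lceil\Lambda^2\rceil$. By (5) and (7), there are types $0,\dots,B$, with $n/C\le B\le n$, whose poles $\lambda_i$ are at least $n^{-2}/C$ apart. Pair $i\ge1$ carries types $i$ and $0$, assigned by an independent fair bit. The eavesdropper knows

$$F^+(t)=\sqrt M F(t)=G(t)+\sum_{i=1}^B\sum_{r<t}\tilde h_i(t-1-r)\xi_i(r).$$

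Here $\tilde h_i$ is the leaf response of Lemma 4, and $G(t)$ is Gaussian with variance $O(n^2)$.

Call $(i,r)$ a *burst* if $|\delta_i(r)|>A_0$. The following hold with probability $1-o(1)$.

1. Up to time $T$, one has $|g_i''|\le\Lambda$, $|G|\le n\Lambda$ and $|\delta_i|\le T$. This follows from Gaussian tails and Markov's inequality.
2. Any two bursts in $[T/4,T]$ at most $4n\tau$ apart belong to the same branch and are less than $\tau$ apart. Indeed, there are $O(n^3\tau T)$ forbidden pairs, each of probability $O(T^{-4/3})$ by independence and Lemma 6.
3. Each $i$ has a first time $r_i\in[T/2,3T/4]$ with $|\delta_i(r_i)|>T^{3/(4\varkappa)}\ge n^9A_0$. Indeed, samples spaced $\tau$ apart are jointly within $CTe^{-\tau/C}$ in TV of independent draws from $\varpi$, each succeeding with probability at least $T^{-3/4}/C$.

Call $t\in[T/2,T-2]$ *clean* if no burst occurs in $[t-\tau,t]$. At a clean time, $G$ and the non-burst samples contribute $O(n\Lambda A_0)$. Bursts before $t-n\tau$ contribute $o(1)$. The remaining bursts belong to one branch, and their fast modes contribute $o(1)$. Therefore

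$$F^+(t)=V+O(n\Lambda A_0),\qquad F^+(t+1)=\lambda V+O(n\Lambda A_0),\tag{12}$$

where $\lambda$ is the pole of that branch and $V$ is the slow response to its bursts. If there are no such bursts, $V=0$.

Say that $t$ *matches* $i$ if $|F^+(t)|\ge n^5A_0$ and $|F^+(t+1)/F^+(t)-\lambda_i|\le n^{-3}$. Declare that marked twin $i$ has type $i$ precisely when two times $t$ and $t+3\tau$ in $[T/2,T-2]$ both match $i$.

By item 2, at least one of two such times is clean. By (12), a clean time can match $i$ only if a marked twin has pole $\lambda_i$. There are thus no false declarations.

Conversely, suppose that marked twin $i$ has type $i$. The times $r_i+3\tau$ and $r_i+6\tau$ are clean. Given all the processes $\delta$, the variable $V$ at either time is centred Gaussian with standard deviation at least $n^8A_0/C$. Hence $|V|\ge n^6A_0$ except with probability $O(n^{-2})$, and both times match $i$. A union bound shows that all $B$ bits are recovered with probability $1-o(1)$. Fano's inequality completes the proof. ∎

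**Remark 3.** Theorems 1–3 do not conflict with data processing. Link noise enters before the private dynamics, so changing it changes the excitation as well as the masking.

### E. Exact Convergence and Individual Agents

**Corollary 1.** *On channel (S) or (G), let $c(t)=2^{-\lfloor\log_2(t+1)\rfloor}$ and let $x(0)$ be deterministic. Then $x_i(t)-x_j(t)\to0$ almost surely and in mean square for all $i,j$.*

*Suppose also that the ratios are independent and uniform on $\mathcal R$, and that $\sum_id_ix_i(0)^2\le T^\kappa$ for a fixed $\kappa$. Call agent $i$ exposed if two of the conditional laws of $Y$ given $\theta_i$ differ by more than $\delta$ in TV. At most $\delta^{-2}e^{C\Upsilon}$ agents are exposed on channel (S), and at most $C\delta^{-2}\Lambda^{12}$ on channel (G), whatever the value of $N$.*

*Proof:* Let $V=x^\top\mathcal Lx$. For a fixed network, Lemma 1 shows that the gains are comparable to $c(t)$. Thus, for large $t$,

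$$\mathbb E[V(t+1)\mid x(0),\dots,x(t),\theta]\le(1-c(t)/C')V(t)+C'c(t)^2,$$

where $C'$ may depend on the network. Since $\sum c(t)=\infty$ and $\sum c(t)^2<\infty$, the standard supermartingale lemmas of stochastic approximation [23] give $V\to0$ almost surely and in mean.

Independence gives $\sum_iI(\theta_i;Y)\le I(\theta;Y)$. By Pinsker's inequality, an exposed agent has $I(\theta_i;Y)\ge\delta^2/(2|\mathcal R|)$. The penalty satisfies the hypotheses of Theorem 1, which gives the counts. ∎

**Remark 4.** The corollary relies on uncertainty about the other agents, as in noiseless privacy [24]. It does not protect every agent, in particular not the observed ones. It is informative while $N$ exceeds the stated count.

## IV. Conclusion

For scalar LQR formations on undirected graphs with compensated path loss, inherent noise limits an observer of a fixed number of agents to a sub-polynomial amount of information, uniformly in the network size. With a constant penalty and a start in formation, the worst-case amount is $\exp(\Theta(\sqrt{\ln T\ln\ln T}))$ under independent log-normal shadowing. For Gaussian links on trees with one observed agent, it is asymptotic to $\ln^3T/(12\pi^2)$. Uncompensated free-space path loss permits polynomial leakage on graphs containing triangles. Transmit power control therefore changes the order of the worst-case leakage.

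The results are asymptotic in $T$, and their unspecified constants have not been optimised. The constant in the shadowing exponent, the uncompensated range $0<\alpha<2$, and the free-space law on trees remain open.

## Appendix

### A. Proof of Lemma 1

Up to a constant, the tracking term is $d_i$ times the squared distance to the mean received state. Put $\rho=cd_i\theta_i$. Dynamic programming gives $d_ik_i=f_H(\rho)$, where

$$f_0=0,\qquad f_{h+1}=\frac{\rho+f_h}{1+\rho+f_h}.$$

Hence $b_i=(c\theta_i+f_{H-1}/d_i)^{-1}$, with $0\le f_{H-1}<1$. By induction, $f_H$ is strictly increasing and concave, and vanishes at zero. This proves the claims about $k_i$.

Next, $S\preceq I$ and $K^{-1/2}(I+S)K^{-1/2}=2\,\mathrm{diag}(b_i)+D_g+\mathcal A\succ0$. On a rooted tree, sum the inequality $v_i^2+v_j^2\le2(v_i+v_j)^2+3v_j^2$ over the edges with parent $i$ and child $j$. This gives $D_g\preceq2(D_g+\mathcal A)+3I$. If $b_i\asymp1$, it follows that $K^{-1}\lesssim K^{-1/2}(I+S)K^{-1/2}$, so $I+S\gtrsim I$. ∎

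### B. Proof of Lemma 3

Cover $[-1,1]$ by $O(\Lambda)$ intervals $[\lambda_0-r/2,\lambda_0+r/2]$, where $r=1+1/T-|\lambda_0|$. On the complex disc of radius $r$ about $\lambda_0$, one has $|\lambda^t|\le e$ for $0\le t\le T$. On the interval, the Taylor polynomial with $\ell$ terms therefore approximates each $\lambda^t$ to within $2e\,2^{-\ell}$. Take $\ell=O(\Lambda)$ sufficiently large, and choose an orthonormal basis for the span of all the Taylor coefficient sequences. ∎

### C. Proof of Lemma 4

Hold the root at zero, and seek an eigenvector $\phi$ of $I-K\mathcal L$ on the branch with eigenvalue $1-\gamma$ and $\phi(\star)=1$. For small $\gamma$, define

$$\mathsf m_i(\gamma)=k_{{\rm hub}_i}^{-1}+\sum_{l\text{ leaf of cluster }i}(k_l-\gamma)^{-1}=\mathsf m_i(1+O(\gamma)).$$

The leaf and hub equations give

$$\phi(l)=\frac{k_l}{k_l-\gamma}\,\phi({\rm hub}_i),\qquad\phi({\rm hub}_i)=\frac1{1-\gamma\mathsf m_i(\gamma)}.$$

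The gateway equation is $q+1-\gamma/k_\star-\sum_i\phi({\rm hub}_i)=0$.

Let $s=\gamma\mathsf m_j(\gamma)$ range over $[1/4,1)$, so that $\gamma\asymp1/n_j$. Then $\phi({\rm hub}_i)=1+O(n_i/n_j)$ for $i<j$, and $\phi({\rm hub}_i)=O(n_j/n_i)$ for $i>j$. The gateway equation becomes

$$q+2-j-\frac1{1-s}+O(\varrho)=0.$$

Its left side is continuous, is positive at $s=1/4$, and tends to $-\infty$ as $s\to1$. It therefore has a root, which satisfies (7). The roots for different $j$ are distinct because $\varrho$ is small.

Deleting the $q$ hubs leaves a diagonal matrix with entries $1-d_vk_v\le1-1/C$. By interlacing, all other eigenvalues of $S_B$ are at most $1-1/C$. They are at least $-1+1/C$ by Lemma 1.

The response of the gateway to a sample received by agent $v$ is $\sqrt{k_\star k_v}\,(S_B^\tau)_{\star v}$. The coefficient of $\lambda_j^\tau$ in it is $\phi(v)/\mathcal Z_j$, where

$$\mathcal Z_j=\sum_{v'}\frac{\phi(v')^2}{k_{v'}}\asymp q+\sum_in_i\,\phi({\rm hub}_i)^2\asymp(q+2-j)^2n_j.$$

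Taking $v=\star$ gives the measure $\mu$ and (8). If $q=1$ and $v$ is a leaf, then $\phi(v)=2+O(\varrho)$, which gives the last claim. ∎

## References

[1] Y. Ma, S. Spurgeon, T. Li, and B. Chen, "To what extent can inherent communication noise guarantee privacy in distributed cooperative control?" arXiv:2607.25564, 2026.

[2] Y. Ma, S. K. Spurgeon, T. Li, and B. Chen, "Can inherent communication noise guarantee privacy in distributed cooperative control?" arXiv:2601.07997, 2026.

[3] Y. Ma, Y. Wang, S. K. Spurgeon, and B. Chen, "Distributed finite-horizon optimal control for consensus with differential privacy guarantees," arXiv:2509.11917, 2025.

[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[5] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

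[6] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[7] E. Nekouei, T. Tanaka, M. Skoglund, and K. H. Johansson, "Information-theoretic approaches to privacy in estimation and control," *Annu. Rev. Control*, vol. 47, 2019.

[8] E. Cyffers, M. Even, A. Bellet, and L. Massoulié, "Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging," in *Proc. NeurIPS*, 2022.

[9] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

[10] M. Vu, A. Y. Lokhov, and M. Vuffray, "Symmetric linear dynamical systems are learnable from few observations," arXiv:2512.05337, 2025.

[11] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," arXiv:1711.00946, 2017.

[12] P. Rashidinejad, J. Jiao, and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," arXiv:2010.05899, 2020.

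[13] Y. Ran-Milo, A. Assos, and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," arXiv:2607.02050, 2026.

[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[15] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[16] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Related Fields*, vol. 162, 2015.

[17] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[18] A. Goldsmith, *Wireless Communications*. Cambridge University Press, 2005.

[19] C. L. Mallows and J. Riordan, "The inversion enumerator for labeled trees," *Bull. Amer. Math. Soc.*, vol. 74, 1968.

[20] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.

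[21] M. Borkovec and C. Klüppelberg, "The tail of the stationary distribution of an autoregressive process with ARCH(1) errors," *Ann. Appl. Probab.*, vol. 11, 2001.

[22] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[23] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[24] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," in *Proc. ASIACRYPT*, 2011.
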